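# Jensen-type inequalities from arbitrarily many moments and their applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Light (2020) sharpened Jensen's inequality for $(p,a,b)$-convex functions by using one moment of order $p+1$, and the Markov–Krein inequality makes optimal use of the first $p+1$ moments. We go beyond both. From the first $N$ moments of $X$, for any $N\ge p+1$, we construct a finitely valued random variable $X_N$ such that $\mathbb Ef(X)\ge \mathbb Ef(X_N)\ge f(a+\|X-a\|_{p+1})$ for all $(p,a,b)$-convex $f$. For smooth $f$ the remaining gap is at most $7\,(e(b-a)/(N+1))^{p+2}\max f^{(p+2)}$. Up to an absolute factor in the number of moments, no method has a better guarantee. When $X$ has a continuous positive density, we also find the best asymptotic constant and show that one sequence of random variables attains it for all smooth $f$ at once. We give applications to downside risk, risk measures, and portfolios.

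*Keywords:* Jensen's inequality, $(p,a,b)$-convex functions, moment problems, stochastic orders, risk measures.

## 1 Introduction

Suppose that all we know about a random variable $X$ on $[a,b]$ is its mean. Jensen's inequality replaces $X$ by one comparison variable, the constant $\mathbb EX$, which bounds $\mathbb Ef(X)$ from below for every convex $f$. More convexity allows a better comparison. If $f^{(p)}$ is convex and increasing and $f^{(1)}(a)=\dots=f^{(p)}(a)=0$, the main inequality of Light (2020, Theorem 1) states that

$$\mathbb Ef(X)\ \ge\ f\big(a+\|X-a\|_{p+1}\big).\tag{1}$$

Constants give equality in (1), so a better bound must use more information about $X$. Given the first $p+1$ moments, the best comparison variable is the lower principal representation of Markov and Krein, which is a Gauss or Gauss–Radau quadrature rule. See Karlin and Studden (1966) and Denuit, Lefèvre and Shaked (1998), and Kania and Wąsowicz (2026) for a recent refinement for the uniform distribution. This method stops at $p+1$ moments, because quadrature rules of higher degree are not lower bounds on the whole class (Remark 1).

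In this paper we construct comparison variables from any number $N\ge p+1$ of moments. The resulting inequalities dominate (1) and the Markov–Krein inequality, need no further assumption on $f$, and converge to $\mathbb Ef(X)$ at the optimal rate. For continuous positive densities we determine the best constant in this rate.

Several earlier results are close to ours. For one fixed $f$, the best bound from $N$ moments is the value of a classical optimization problem whose solution depends on $f$ (Isii, 1962; Pinkus and Quesada, 2012). For ordinary convexity, Hürlimann (2008) constructs comparison variables from up to four moments. The order $N^{-(p+2)}$ and the Bernoulli constants that appear below are familiar from one-sided approximation of truncated powers and from its dual problem (Hörmander, 1954; Freud, 1955; Motornyi and Motornaya, 2005; Littmann, 2006). Such results give bounds that are linear in $f$, but need not be expectations under a probability measure. Our contribution is to reach the same accuracy with a probability measure, which can then be substituted for $X$ in a larger model. The harder case is odd $p$, where the classical rule has a node at $a$ and cannot be localized. Lemma 2 provides a replacement for it.

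Section 2 states the inequalities, Section 3 applies them, and Section 4 summarizes. The longer proofs are in the Appendix.

## 2 Moment inequalities for $(p,a,b)$-convex functions

Fix $a<b$ and an integer $p\ge1$, and put $r:=p+2$. Only the laws of random variables matter below. We write $\tau(f)$ for $\int f\,d\tau$. Define

$$\mathfrak C(p,a,b):=\{f\in C^p([a,b]) : f^{(p)}\text{ is convex}\}.$$

Following Light (2020), we call $f\in\mathfrak C(p,a,b)$ a *$(p,a,b)$-convex function* if, in addition, $f^{(p)}$ is nondecreasing and $f^{(k)}(a)=0$ for $k=1,\dots,p$. The basic examples are

$$k_t(x):=\frac{(x-t)_+^{r-1}}{(r-1)!},\qquad t\in[a,b].$$

For finite positive measures on $[a,b]$ we write $\nu\preceq\tau$ if $\nu(f)\le\tau(f)$ for all $f\in\mathfrak C(p,a,b)$. The following description of this order is standard.

**Lemma 1.** *If $\nu$ and $\tau$ have the same moments of orders $0,\dots,r-1$, then*

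$$(\tau-\nu)(f)=\int_a^b f^{(r)}(t)\,(\tau-\nu)(k_t)\,dt\qquad\text{for all } f\in C^r([a,b]).\tag{2}$$

*Moreover, the following are equivalent:*

*(a) $\nu\preceq\tau$;*

*(b) the moments of orders $0,\dots,r-1$ agree, and $\nu(k_t)\le\tau(k_t)$ for all $t\in[a,b]$;*

*(c) $\nu(f)\le\tau(f)$ for every polynomial $f$ with $f^{(r)}\ge0$ on $[a,b]$.*

**Proof.** Identity (2) is Taylor's formula, and it shows that (b) implies (c). The functions $k_t$ and $\pm x^j$, $j<r$, belong to $\mathfrak C(p,a,b)$, so (a) implies (b). A continuous convex function $f^{(p)}$ is the uniform limit of its Bernstein polynomials, which are convex. Integrating them $p$ times shows that (c) implies (a). ∎

Our main result is the following. We prove it in the Appendix by an explicit construction.

**Theorem 1.** *Let $X$ be a random variable on $[a,b]$ and let $N\ge p+1$. There is a finitely valued random variable $X_N$ on $[a,b]$, whose law depends on $X$ only through $\mathbb EX,\dots,\mathbb EX^N$, for which (i) and (ii) hold.*

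*(i) We have $\mathbb Ef(X)\ge\mathbb Ef(X_N)$ for every $f\in\mathfrak C(p,a,b)$. If $f$ is $(p,a,b)$-convex, then*

$$\mathbb Ef(X)\ \ge\ \mathbb Ef(X_N)\ \ge\ f\big(a+\|X-a\|_{p+1}\big).\tag{3}$$

*(ii) For every $f\in C^{p+2}([a,b])$ there is $\zeta\in[a,b]$ with $\mathbb Ef(X)-\mathbb Ef(X_N)=\Delta_N f^{(p+2)}(\zeta)$, where $\Delta_N$ does not depend on $f$ and*

$$0\le\Delta_N\le 7\left(\frac{e\,(b-a)}{N+1}\right)^{p+2}.\tag{4}$$

*(iii) This rate is optimal. For every $N\ge p+2$ there are a smooth $(p,a,b)$-convex $f$ with $0\le f^{(p+2)}\le1$, and random variables $X',X''$ on $[a,b]$ with the same first $N$ moments, such that*

$$\mathbb Ef(X')-\mathbb Ef(X'')=\left(\frac{b-a}{\pi(N+1)}\right)^{p+2}.$$

**Remark 1.** (i) The variables $X$ and $X_N$ share their first $p+1$ moments. Every lower bound that uses only these moments therefore applies to $\mathbb Ef(X_N)$ as well. In particular, $\mathbb Ef(X_N)$ is never smaller than the Markov–Krein bound.

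(ii) A Gauss rule of high degree cannot serve as $X_N$. If $\nu$ matches the moments of $X$ up to order $p+2$ and $\nu(k_t)\le\mathbb Ek_t(X)$ for all $t$, then (2) with $f=x^r$ forces equality for all $t$. Hence $\nu$ is the law of $X$.

(iii) Part (iii) applies to every bound computed from $N$ moments, including bounds tailored to $f$. Since $7^{1/3}e\pi<17$, any worst-case accuracy that is achievable with $N\ge p+2$ moments under $f^{(p+2)}\le1$ is achieved by (3) with $17(N+1)$ moments, for every $p$.

Convergence requires no extra smoothness. Let $\omega_r(f,u)$ be the $r$th modulus of smoothness of $f$ in the uniform norm.

**Corollary 1.** *There is a constant $C_p$, depending only on $p$, such that for every $f\in\mathfrak C(p,a,b)$,*

$$0\le\mathbb Ef(X)-\mathbb Ef(X_N)\le C_p\,\omega_{p+2}\Big(f,\frac{b-a}N\Big)=o(N^{-p}).$$

**Proof.** Put $u=(b-a)/N$. There is $g\in C^r([a,b])$ with $\|f-g\|_\infty+u^r\|g^{(r)}\|_\infty\le C\omega_r(f,u)$, where $C$ depends only on $r$ (DeVore and Lorentz, 1993, Chapter 6, Theorem 2.4). The gap is at most $2\|f-g\|_\infty+\Delta_N\|g^{(r)}\|_\infty$, so (4) gives the bound. Finally, $\omega_r(f,u)\le u^p\omega_2(f^{(p)},u)=o(u^p)$. ∎

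We turn to the best constant. Let $\mathcal M_N(X)$ be the set of random variables on $[a,b]$ with the same first $N$ moments as $X$. Call a random variable $Y$ on $[a,b]$ an *$N$-minorant* of $X$ if

$$\mathbb Ef(Y)\le\mathbb Ef(X')\qquad\text{for all }X'\in\mathcal M_N(X)\tag{5}$$

and all $f\in\mathfrak C(p,a,b)$. The laws of the $N$-minorants form a weakly compact set that depends only on the first $N$ moments and contains the law of $X_N$. Let $X_N^*$ maximize $\mathbb EY^r$ over this set. By (2), $X_N^*$ also satisfies parts (i) and (ii) of Theorem 1.

Let $B_r$ be the $r$th Bernoulli polynomial, and define

$$\kappa_r:=\frac{(2\pi)^r}{r!}\max_{[0,1]}B_r,\qquad \mathcal E(f):=\kappa_r\,\mathbb E\Big[f^{(r)}(X)\big((X-a)(b-X)\big)^{r/2}\Big].$$

For example, $\kappa_3=\pi^3/(9\sqrt3)$ and $\kappa_4=7\pi^4/360$.

**Theorem 2.** *Suppose that $X$ has a continuous, strictly positive density on $[a,b]$.*

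*(i) For every $f\in C^{p+2}([a,b])$,*

$$\lim_{N\to\infty}N^{p+2}\big(\mathbb Ef(X)-\mathbb Ef(X_N^*)\big)=\mathcal E(f).$$

*(ii) For each $N$, let $Y_N$ be any random variable on $[a,b]$ that satisfies (5) for all $(p,a,b)$-convex functions. Then for every $(p,a,b)$-convex $f\in C^{p+2}([a,b])$,*

$$\liminf_{N\to\infty}N^{p+2}\big(\mathbb Ef(X)-\mathbb Ef(Y_N)\big)\ge\mathcal E(f).$$

Thus $X_N^*$ is asymptotically optimal for all smooth $(p,a,b)$-convex functions simultaneously.

## 3 Applications

### 3.1 Downside risk

The case $p=1$ concerns loss functions with a convex derivative. For $N=4$ our bound has a closed form. Suppose that $X$ is not supported on two points. Let $\mu$ be its mean and $s^2$ its variance, and put $\gamma_j=\mathbb E(X-\mu)^j/s^j$. Let $\mathbb P(V=2^k)=3\cdot4^{-k}$ for $k\ge1$, and set

$$Z=\max\Big\{a,\ \mu-\frac s2\Big(\sqrt{\gamma_3^2+4}-\gamma_3\Big)-sV\sqrt{\gamma_4-\gamma_3^2-1}\Big\},\qquad y=\mu+s^2\,\mathbb E\frac1{\mu-Z}.$$

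**Corollary 2.** *For every $f\in\mathfrak C(1,a,b)$,*

$$\mathbb Ef(X)\ \ge\ f(y)-s^2\,\mathbb E\,\frac{f(y)-f(Z)}{(y-Z)(\mu-Z)}.\tag{6}$$

*If also $f\in C^3([a,b])$, the two sides differ by at most $s^3\sqrt{\gamma_4}\,\max f^{(3)}$.*

**Proof.** Apply Lemma 2 of the Appendix with $r=3$ and $c=\mu$, and then use (2). In the notation of its proof, $P_1=x-\mu$, $P_2=(x-\mu)^2-\gamma_3s(x-\mu)-s^2$, $h_1=s^2$, $h_2=s^4(\gamma_4-\gamma_3^2-1)$, and $\Omega=x-y$. ∎

The Markov–Krein bound is (6) with $Z$ replaced by $a$, also in the definition of $y$. For $f(x)=(x-a)^3$ its gap is $s^2\big(\mu-a+\gamma_3s-s^2/(\mu-a)\big)$, and the gap in (1) is at least as large. If $X$ is the average of $n$ independent copies of a nonconstant variable on $[a,b]$, these gaps have order $n^{-1}$. The gap in (6) is $O(n^{-3/2})$.

### 3.2 Risk measures

For $\lambda>1$, the higher moment risk measure of Krokhmal (2007) is

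$$R_\lambda(X)=\inf_{t\in\mathbb R}\big\{t+\lambda\|(X-t)_+\|_{p+1}\big\}.$$

One variable $X_N$ brackets this quantity at all levels $\lambda$.

**Corollary 3.** *There is a constant $C_p'$, depending only on $p$, such that for all $\lambda>1$,*

$$R_\lambda(X_N)\le R_\lambda(X)\le R_\lambda(X_N)+C_p'\,\lambda\,\frac{b-a}N.$$

**Proof.** For every real $t$, the function $f(x)=(x-t)_+^{p+1}$ belongs to $\mathfrak C(p,a,b)$ and satisfies $\omega_r(f,u)\le(p+1)!\,u^{p+1}$. Apply Corollary 1 and the subadditivity of $x^{1/(p+1)}$, and take the infimum over $t$. ∎

### 3.3 Portfolios of independent risks

Let $X^{(1)},\dots,X^{(n)}$ be independent losses on $[a,b]$. Let $Y^{(1)},\dots,Y^{(n)}$ be independent, with $Y^{(i)}$ distributed as $X^{(i)}_N$. These variables give a lower bound for every portfolio and every loss function in the class.

**Corollary 4.** *For all $f\in\mathfrak C(p,a,b)\cap C^{p+2}([a,b])$ and all weights $\lambda_i\ge0$ with sum $1$,*

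$$0\le\mathbb Ef\Big(\sum_i\lambda_iX^{(i)}\Big)-\mathbb Ef\Big(\sum_i\lambda_iY^{(i)}\Big)\le7\left(\frac{e(b-a)}{N+1}\right)^{p+2}\max f^{(p+2)}\sum_i\lambda_i^{p+2}.$$

**Proof.** As in Lindeberg's method, replace the variables one at a time. With the others fixed, the integrand is a function of the $i$th variable that lies in $\mathfrak C(p,a,b)$ and has $r$th derivative at most $\lambda_i^r\max f^{(r)}$. Apply Theorem 1, average over the other variables, and sum over $i$. ∎

## 4 Summary

Inequality (1) can be improved with any number $N\ge p+1$ of moments while keeping a single comparison variable for all $(p,a,b)$-convex functions. For smooth functions the best possible gap has order $N^{-(p+2)}$. We found its exact constant for continuous positive densities. For the worst case over all distributions, the constant lies between the bounds of Theorem 1, and we have not determined its exact value.

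## 5 Appendix

We use the classical Markov–Krein theorem (Karlin and Studden, 1966, Chapters II–IV) in the following form.

**(MK)** For every finite positive measure $\tau$ on a compact interval there is a finitely supported positive measure $\tau^\circ\preceq\tau$ on that interval, determined by the moments of $\tau$ of orders $0,\dots,r-1$. Suppose that $\tau$ has infinite support. For even $r$, $\tau^\circ$ is the Gauss rule with $r/2$ interior nodes. For odd $r$, it is the Gauss–Radau rule with a positive weight at the left endpoint and $(r-1)/2$ interior nodes. In both cases the nodes and weights depend continuously on the moments.

### 5.1 Proof of Theorem 1

Put $m=\lceil r/2\rceil\ge2$. We split the law of $X$ into concentrated pieces whose low moments are known, and we bound each piece separately. This requires a bound whose error does not involve the distance to $a$.

**Lemma 2.** *For every finite positive measure $\tau$ on $[a,b]$ there is a finitely supported positive measure $\hat\tau\preceq\tau$ on $[a,b]$, determined by the moments of $\tau$ of orders $0,\dots,2m$, with the following property. For every $c\in\mathbb R$, writing $M_k=\tau((x-c)^k)$,*

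$$(\tau-\hat\tau)(x^r)\le\begin{cases}M_{2m},& r=2m,\\[2pt] 6\sqrt{M_{2m-2}M_{2m}},& r=2m-1.\end{cases}$$

**Proof.** If $r=2m$, take $\hat\tau=\tau^\circ$. Then $(\tau-\hat\tau)(x^r)=(\tau-\hat\tau)((x-c)^r)\le M_{2m}$.

Let $r=2m-1$. If $\tau$ has at most $m$ support points, it is the only positive measure with its moments up to order $2m$, and we take $\hat\tau=\tau$. Otherwise let $P_0,\dots,P_m$ be the monic orthogonal polynomials of $\tau$, and put

$$h_k=\tau(P_k^2)>0,\qquad K(x,z)=\sum_{k=0}^{m-1}\frac{P_k(x)P_k(z)}{h_k}.$$

The zeros $x_1<\dots<x_m$ of $P_m$ lie in $(a,b)$, and the zeros of consecutive $P_k$ interlace.

*Step 1: the nodes.* Let $\mathbb P(V=2^k)=3\cdot4^{-k}$ for $k\ge1$. Then $\mathbb EV=3$, and $\mathbb P(V\ge v)\ge v^{-2}$ for $v\ge1$. Define

$$\alpha=\sqrt{h_m/h_{m-1}},\qquad Z=\max\{a,\ x_1-\alpha V\}.$$

The variable $Z$ takes finitely many values, all in $[a,x_1)$. For $z<x_1$ put $\xi(z)=-P_m(z)/P_{m-1}(z)$. Interlacing gives $0<\xi(z)\le x_m-z$. By the Christoffel–Darboux formula,

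$$\Omega_z(x):=\frac{h_{m-1}K(x,z)}{P_{m-1}(z)}=\frac{P_m(x)+\xi(z)P_{m-1}(x)}{x-z}.$$

Let $\Omega=\mathbb E\,\Omega_Z$, a monic polynomial of degree $m-1$.

For $x,z<x_1$ all terms of $K(x,z)$ are positive. Keeping only the last one gives

$$\Omega(x)/P_{m-1}(x)\ge1\qquad(x<x_1).\tag{7}$$

Next, $\Omega/P_m=\sum_i c_i/(x-x_i)$, where $\sum_ic_i=1$ and

$$c_i=\frac{P_{m-1}(x_i)}{P_m'(x_i)}\;\mathbb E\frac{\xi(Z)}{x_i-Z}>0.$$

Hence $\Omega$ has one zero $y_i$ in each interval $(x_i,x_{i+1})$, and

$$|\Omega(x)|\le\frac{|P_m(x)|}{x_1-x}\qquad(x<x_1).\tag{8}$$

*Step 2: the weights.* Define a measure $\nu$ on the values of $Z$ by

$$\nu(g)=h_{m-1}\,\mathbb E\frac{g(Z)}{\Omega(Z)P_{m-1}(Z)}.$$

It is positive by (7). The reproducing property of $K$ gives

$$\tau(\Omega q)=h_{m-1}\,\mathbb E\frac{q(Z)}{P_{m-1}(Z)}=\nu(\Omega q)\qquad(\deg q\le m-1).\tag{9}$$

We claim that $\nu(q^2)\le\tau(q^2)$ whenever $\deg q\le m-1$. Let $q\neq0$ maximize the ratio $\nu(q^2)/\tau(q^2)$ among these polynomials, and let $\lambda>0$ be the maximum. Then $\lambda\tau(qg)=\nu(qg)$ whenever $\deg g\le m-1$. Testing this identity and (9) against $K(x,\cdot)$ gives

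$$\lambda q(x)=\int K(x,z)q(z)\,d\nu(z),\qquad \Omega(x)=\int K(x,z)\Omega(z)\,d\nu(z).$$

On the support of $\nu$, the kernel $K$ is positive and $\Omega$ has constant nonzero sign. Evaluating both identities at a support point where $|q/\Omega|$ is largest yields $\lambda\le1$, as claimed.

Let $\ell_1,\dots,\ell_{m-1}$ be the Lagrange basis polynomials for $y_1,\dots,y_{m-1}$, and set

$$\hat\tau=\nu+\sum_{i=1}^{m-1}(\tau-\nu)(\ell_i^2)\,\delta_{y_i}.$$

This measure is positive by the claim, and it is determined by the moments up to order $2m$. If $\deg g\le2m-2$, then $g-\sum_ig(y_i)\ell_i^2=\Omega q$ with $\deg q\le m-1$. So (9) shows that $\hat\tau(g)=\tau(g)$.

*Step 3: the inequality.* Let $f$ be a polynomial with $f^{(r)}\ge0$ on $[a,b]$. Write $f=\Omega^2\varphi+g$ with $\deg g\le2m-3$. Then $\varphi(x)$ is the divided difference $f[y_1,y_1,\dots,y_{m-1},y_{m-1},x]$. Its derivative is a divided difference of order $r$, so $\varphi'\ge0$ on $[a,b]$. Since $\tau(\Omega^2)=\nu(\Omega^2)$, integration by parts gives

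$$(\tau-\hat\tau)(f)=(\tau-\nu)(\Omega^2\varphi)=\int_a^b\varphi'(s)\,(\nu-\tau)\big(\Omega^2\mathbf 1_{[a,s]}\big)\,ds.$$

We show that the integrand is nonnegative. If $s\ge x_1-\alpha$, then $Z\le s$, so $\nu(\Omega^2\mathbf 1_{[a,s]})$ equals the full mass $\tau(\Omega^2)$. If $a\le s<x_1-\alpha$, then (8), the tail bound for $V$, and (7) give

$$\tau\big(\Omega^2\mathbf 1_{[a,s]}\big)\le\frac{h_m}{(x_1-s)^2}\le h_{m-1}\,\mathbb P(Z\le s)\le\nu\big(\Omega^2\mathbf 1_{[a,s]}\big).$$

By Lemma 1, $\hat\tau\preceq\tau$.

*Step 4: the error.* The polynomial $\Omega P_m$ is monic of degree $r$, and $\tau(\Omega P_m)=0$. Therefore

$$(\tau-\hat\tau)(x^r)=-\nu(\Omega P_m)=h_{m-1}\mathbb E\,\xi(Z)\le h_{m-1}(x_m-x_1)+3\sqrt{h_{m-1}h_m}.\tag{10}$$

Let $G$ be the Gauss rule of $\tau$ with nodes $x_1,\dots,x_m$. It is positive and exact up to degree $2m-1$, and $G((x-c)^{2m})=M_{2m}-h_m\le M_{2m}$. Put $u_i=x_i-c$. In the polynomial interpolating $(x-c)^{m+1}$ at these nodes, the coefficient of $x^{m-1}$ is

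$$Q=\sum_{i\le j}u_iu_j=\tfrac12\Big(\sum_i u_i\Big)^2+\tfrac12\sum_iu_i^2>0.$$

Hence $h_{m-1}Q=G((x-c)^{m+1}P_{m-1})$. The Cauchy–Schwarz inequality and the bound $u_i^2\le2Q$ give

$$h_{m-1}Q^2\le G\big((x-c)^{2m+2}\big)\le2QM_{2m}.$$

Also $(x_m-x_1)^2\le2(u_1^2+u_m^2)\le4Q$. Thus $h_{m-1}(x_m-x_1)^2\le8M_{2m}$. Finally, $h_k\le M_{2k}$, because $P_k$ has the least norm among monic polynomials of degree $k$. So (10) is at most $(2\sqrt2+3)\sqrt{M_{2m-2}M_{2m}}$, and $2\sqrt2+3<6$. ∎

The splitting uses a Jackson-type kernel, a standard tool of approximation theory. We choose one whose constants can be tracked.

**Lemma 3.** *Let $N\ge2m$. There are points $c_0,\dots,c_N$ and polynomials $\phi_0,\dots,\phi_N$ of degree at most $N-2m$ such that, on $[-1,1]$, we have $\phi_j\ge0$, $\sum_j\phi_j=1$, and*

$$\sum_j\phi_j(x)(x-c_j)^{2m}\le A:=\frac{2m+1}{\sqrt{\pi m}}\left(\frac{4m}{N+1}\right)^{2m}.$$

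**Proof.** Put $n=N-2m$ and

$$g_k=\binom{k+m}m\binom{n-k+m}m,\qquad T(u)=\frac{\big|\sum_{k=0}^ng_ke^{iku}\big|^2}{\sum_{k=0}^ng_k^2}.$$

The function $T$ is even and nonnegative, with mean $1$. As a polynomial in $k$, $g_k$ has degree $2m$ and leading coefficient $(-1)^m/m!^2$. It vanishes at $-m,\dots,-1$ and at $n+1,\dots,n+m$.

Multiplication by $|1-e^{iu}|^{2m}$ acts on Fourier coefficients as $(-1)^m$ times the central difference of order $2m$. So for $0\le k\le n$, the $k$th coefficient of $|1-e^{iu}|^{2m}\sum_{l=0}^n g_le^{ilu}$ equals $\binom{2m}m$. Also $\sum_{k=0}^n g_k=\binom{N+1}{2m+1}$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\frac1{2\pi}\int_0^{2\pi}|1-e^{iu}|^{2m}T(u)\,du=\binom{2m}m\frac{\sum g_k}{\sum g_k^2}\le\frac{(n+1)\binom{2m}m}{\binom{N+1}{2m+1}}=\frac{(2m+1)\binom{2m}m}{\binom{N+1}{2m}}\le A.$$

The last step uses $\binom{2m}m\le4^m/\sqrt{\pi m}$ and $\binom{N+1}{2m}\ge\big(\frac{N+1}{2m}\big)^{2m}$.

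Set $\theta_j=2\pi j/(N+1)$, $c_j=\cos\theta_j$, and

$$\phi_j(\cos\theta)=\frac{T(\theta-\theta_j)+T(\theta+\theta_j)}{2(N+1)}.$$

Averaging over $N+1$ equally spaced points is exact for trigonometric polynomials of degree at most $N$. This gives $\sum_j\phi_j=1$. Together with $|\cos\theta-c_j|\le|1-e^{i(\theta\pm\theta_j)}|$, it also gives the stated bound. ∎

**Proof of Theorem 1.** For (i) and (ii), an increasing affine change of variable lets us take $[a,b]=[-1,1]$. Let $\sigma$ be the law of $X$. Define the law of $X_N$ by

$$\sigma_N=\sigma^\circ\quad\text{if }N<2m,\qquad\quad \sigma_N=\sum_{j=0}^N\widehat{\phi_j\sigma}\quad\text{if }N\ge2m.$$

The moments of $\phi_j\sigma$ up to order $2m$ are linear combinations of the moments of $\sigma$ up to order $N$. So $\sigma_N$ is finitely supported and depends only on the latter.

(i) By (MK) and Lemma 2, $\sigma_N\preceq\sigma$. In particular $\|X_N-a\|_{p+1}=\|X-a\|_{p+1}$. Applying (1) to $X_N$ completes (3).

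(ii) By (2) and the mean value theorem, the identity holds with $\Delta_N=(\sigma-\sigma_N)(x^r)/r!\ge0$. Put $\Lambda=(2e/(N+1))^r$. We use $k!\ge\sqrt{2\pi k}\,(k/e)^k$ in each of three cases.

If $N<2m$, then $N+1\le2r$, and $\Delta_N\le2/r!\le2\Lambda$.

If $N\ge2m$ and $r=2m$, apply Lemma 2 to $\phi_j\sigma$ with $c=c_j$, and sum over $j$. Lemma 3 gives

$$\Delta_N\le\frac A{r!}\le\frac{r+1}{\pi r}\Lambda.$$

If $N\ge2m$ and $r=2m-1$, let $S_k=\sum_j\sigma\big(\phi_j\,(x-c_j)^k\big)$. Then $S_0=1$ and $S_{2m}\le A$, so Hölder's inequality gives $S_{2m-2}\le A^{(m-1)/m}$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$\Delta_N\le\frac{6A^{r/(r+1)}}{r!}\le\frac{6(r+2)}{\sqrt{\pi(r+1)/2}}\cdot\frac{(r+1)^{r+1}}{(r+1)!}\left(\frac2{N+1}\right)^r\le\frac{6e(r+2)}{\pi(r+1)}\Lambda.$$

Since $r\ge3$, the last constant is less than $7$.

(iii) Let $\omega=\pi(N+1)/(b-a)$. Let $f$ be the function

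$$\frac{(x-a)^r}{2\,r!}+\frac{\cos\omega(x-a)}{2\,\omega^r}$$

minus its Taylor polynomial of degree $r-1$ at $a$. Then $0\le f^{(r)}\le1$, and $f$ is $(p,a,b)$-convex.

For $0\le j\le N+1$, give the point $a+j\pi/\omega$ the mass $2^{-N}\binom{N+1}j$. The even indices define the law of $X'$, and the odd indices define the law of $X''$. Differences of order $N+1$ annihilate polynomials of degree at most $N$, so the first $N$ moments agree. As $r\le N$, only the cosine contributes to $\mathbb Ef(X')-\mathbb Ef(X'')$, and its contribution is $\omega^{-r}$. ∎

### 5.2 Proof of Theorem 2

Again take $[a,b]=[-1,1]$, and let $\sigma=w\,dx$ be the law of $X$. On the circle $\mathbb R/2\pi\mathbb Z$, let $I$ denote the mean-zero primitive of a mean-zero function or measure. For $0\le u\le2\pi$ we have the periodic Bernoulli function

$$\beta_s(u):=-\sum_{k\ne0}\frac{e^{iku}}{(ik)^s}=\frac{(2\pi)^s}{s!}B_s\Big(\frac u{2\pi}\Big),$$

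so $\kappa_r=\max\beta_r$. The next lemma is a periodic form of the one-sided Bohr inequality of Hörmander (1954). We include a proof.

**Lemma 4.** *Let $s\ge3$, $L\ge1$ be integers and let $C>0$. Let $\rho\ge-C\,d\theta$ be a real measure on the circle whose Fourier coefficients vanish for $|k|<L$. Then*

$$CL^{-s}\min\beta_s\le-I^s\rho\le CL^{-s}\max\beta_s.$$

**Proof.** Let $U=-I^s\rho\in C^{s-2}$. Suppose that one of the bounds fails. By matching the corresponding extrema, we can choose $\lambda\in(0,1)$ and $\gamma$ so that

$$D(\theta)=CL^{-s}\beta_s(L\theta-\gamma)-\lambda U(\theta)$$

satisfies $D(\theta_0)=D'(\theta_0)=0$ at some point $\theta_0$. The function $D$ is orthogonal to all trigonometric polynomials of degree less than $L$, so it has at least $2L$ distinct zeros. By Rolle's theorem, $D'$ has at least $2L+1$ distinct zeros, counting $\theta_0$, and hence so does $D^{(s-2)}$.

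Away from the $L$ points where $L\theta-\gamma\in2\pi\mathbb Z$, we have $D^{(s)}=C\,d\theta+\lambda\rho\ge(1-\lambda)C\,d\theta$. So the continuous function $D^{(s-2)}$ is strictly convex on each of $L$ closed arcs that cover the circle. It therefore has at most $2L$ zeros, a contradiction. ∎

Below, $\sigma'$ ranges over the laws of the variables in $\mathcal M_N(X)$. Put

$$g_N(t)=\sup_{\sigma'}(\sigma-\sigma')(k_t)\ge0,\qquad\Gamma(t)=\kappa_r\,w(t)(1-t^2)^{r/2}.$$

The following estimates are a weighted, dual counterpart of the results on truncated powers cited in the introduction.

**Lemma 5.** *Uniformly in $t\in[-1,1]$ and $\sigma'$,*

$$|(\sigma-\sigma')(k_t)|=O(N^{-r}),\qquad N^rg_N(t)\le\Gamma(t)+o(1).$$

*Moreover, $\liminf_N N^rg_N(t)\ge\Gamma(t)$ for every $t$.*

**Proof.** The cases $t=\pm1$ are trivial, so write $t=\cos\vartheta$ with $0<\vartheta<\pi$.

Let $\rho\ge-C\,d\theta$ have vanishing Fourier coefficients for $|k|\le N$, where $C$ is fixed, and put $U_\rho=-I^r\rho$. By Lemma 4, $U_\rho=O(N^{-r})$ and $IU_\rho=O(N^{-r-1})$. We need two consequences.

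First, for a fixed real trigonometric polynomial $S$ and $N>\deg S$,

$$U_{S\rho}=SU_\rho+O(N^{-r-1}).\tag{11}$$

Indeed, Leibniz's rule gives $U_{S\rho}=\sum_{j=0}^r(-1)^j\binom rjI^j(S^{(j)}U_\rho)$. The terms with $j\ge1$ are $O(N^{-r-1})$, because $I$ is bounded in the uniform norm and

$$I(S^{(j)}U_\rho)=S^{(j)}IU_\rho-I(S^{(j+1)}IU_\rho).$$

Second, the $r$th distributional derivative of $\theta\mapsto k_t(\cos\theta)$ is $\sin^{r-1}\vartheta\,\big(\delta_{-\vartheta}+(-1)^r\delta_\vartheta\big)+R$, where the function $R$ has total variation bounded uniformly in $\vartheta$. We have $|\int RU_\rho|\le\operatorname{Var}(R)\,\|IU_\rho\|_\infty$. Integrating by parts $r$ times gives, uniformly in $\vartheta$,

$$-\int k_t(\cos\theta)\,d\rho(\theta)=\sin^{r-1}\vartheta\,\big[U_\rho(\vartheta)+(-1)^rU_\rho(-\vartheta)\big]+O(N^{-r-1}).\tag{12}$$

*Upper bounds.* Let $W(\theta)=w(\cos\theta)|\sin\theta|$. Let $\rho$ be the even measure whose image under the cosine is $2(\sigma'-\sigma)$. Then $\rho\ge-W\,d\theta$, its Fourier coefficients vanish for $|k|\le N$, and $U_\rho(-\theta)=(-1)^rU_\rho(\theta)$. By (12),

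$$(\sigma-\sigma')(k_t)=\sin^{r-1}\vartheta\;U_\rho(\vartheta)+O(N^{-r-1}).$$

This proves the first estimate. Given $\epsilon>0$, choose $S$ with $(W+2\epsilon)^{-1}\le S\le(W+\epsilon)^{-1}$. Then $S\rho\ge-d\theta$, so Lemma 4 gives $U_{S\rho}\le\kappa_r(N+1-\deg S)^{-r}$. By (11),

$$U_\rho\le\kappa_r(W+2\epsilon)N^{-r}+O(N^{-r-1}).$$

As $\epsilon$ is arbitrary, the second estimate follows.

*Lower bound.* Fix $\vartheta$ and $\epsilon\in(0,1)$. Let

$$S(\theta)=c\,\sin^2\theta\,\big(1-\cos(\theta+\vartheta)\big)\cos^{2l}\frac{\theta-\vartheta}2,$$

where $c>0$ is chosen, independently of $l$, so that $S(\vartheta)=(1-\epsilon)W(\vartheta)$. Note that $S(-\vartheta)=0$. The ratio $S/W$ extends continuously to the circle. It decreases with $l$, and tends to zero uniformly outside each neighborhood of $\vartheta$. So we can fix $l$ such that $S(\theta)+S(-\theta)\le W(\theta)$ for all $\theta$.

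Put $L=N+1+\deg S$ and

$$\rho=\frac{2\pi}L\sum_{j=1}^L\delta_{(\gamma+2\pi j)/L}-d\theta.$$

Then $U_\rho(\theta)=L^{-r}\beta_r(L\theta-\gamma)$, and we choose $\gamma$ so that $U_\rho(\vartheta)=\kappa_rL^{-r}$. Let $\sigma'$ be $\sigma$ plus the image of $S\rho$ under the cosine. It is positive by the choice of $l$, and its moments up to order $N$ are those of $\sigma$ by the choice of $L$. Applying (12) to $S\rho$ and then using (11), we obtain

$$(\sigma-\sigma')(k_t)=(1-\epsilon)\Gamma(t)N^{-r}+O(N^{-r-1}).$$

Let $N\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 2.** We begin with (ii). Each $k_t$ is $(p,-1,1)$-convex, so (5) gives $\mathbb Ek_t(X)-\mathbb Ek_t(Y_N)\ge g_N(t)\ge0$. By Taylor's formula,

$$f=f(-1)+f^{(r-1)}(-1)\,k_{-1}+\int_{-1}^1f^{(r)}(t)\,k_t\,dt,$$

where $f^{(r-1)}(-1)\ge0$ and $f^{(r)}\ge0$. Since $\mathcal E(f)=\int f^{(r)}\Gamma$, the claim follows from Lemma 5 and Fatou's lemma.

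For (i), we construct an $N$-minorant whose gap is close to this lower bound. It perturbs the density smoothly in the interior and uses (MK) near the endpoints.

*Step 1: the endpoints.* Put $d(x)=1-|x|$ and $\eta=N^{-(2r+1)/(2r+2)}$. Then $N\eta\to\infty$ and $\eta^{r+1}=o(N^{-r})$. On $J_-=[-1,-1+3\eta]$ and $J_+=[1-3\eta,1]$, let $\tau_\pm$ have density $w$ where $d\le\eta$, and density $w/2$ where $d>\eta$. Let $\tau_\pm^\circ$ be given by (MK) on $J_\pm$, and set

$$v(t)=(\tau_--\tau_-^\circ+\tau_+-\tau_+^\circ)(k_t).$$

Then $0\le v=O(\eta^r)$, and $v$ vanishes outside $J_-\cup J_+$.

Map $J_\pm$ onto $[0,3]$ by an increasing affine map, and divide the measures by $\eta$. Their densities converge uniformly to strictly positive step functions, so their quadrature rules converge too.

For $0<t<3$, the error of each limiting rule on $k_t$ is strictly positive. Indeed, this error is the integral of $k_t$ minus its Hermite interpolant at the nodes, with interior nodes counted twice. The difference is nonnegative by the divided-difference remainder formula, and it is not identically zero because $k_t$ is not a polynomial. The errors are continuous in $t$ and converge uniformly. Consequently there are $c_0\in(0,1)$ and $c_1>0$ with the following properties.

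(A) For large $N$, the measures $\tau_\pm^\circ$ have no atoms in $\{d\le c_0\eta\}$, with one exception: for odd $r$, $\tau_-^\circ$ has mass at least $c_1\eta$ at $-1$.

(B) For each $c\in(0,c_0)$ there is $c'>0$ such that $v\ge c'\eta^r$ on $\{c\eta\le d\le2\eta\}$ for large $N$.

Fix $c\in(0,c_0)$ with $2^r\|w\|_\infty c<c_1$.

*Step 2: the candidate.* Given $\epsilon>0$, choose a polynomial $H$ with $\Gamma+\epsilon\le H\le\Gamma+2\epsilon$ on $[-1,1]$. Choose a smooth cutoff $0\le\chi\le1$ with $\chi=0$ on $\{d\le\eta\}$, $\chi=1$ on $\{d\ge2\eta\}$, and $\chi^{(j)}=O(\eta^{-j})$. Define

$$\nu=\sigma-\tau_--\tau_++\tau_-^\circ+\tau_+^\circ-(-1)^rN^{-r}(\chi H)^{(r)}\,dx.$$

The last density is $O((N\eta)^{-r})=o(1)$ and vanishes on $\{d\le\eta\}$. Elsewhere $\sigma-\tau_--\tau_+$ has density at least $\min w/2$. So $\nu$ is positive for large $N$. Integration by parts shows that $\nu$ has the moments of $\sigma$ of orders $0,\dots,r-1$, and that

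$$(\sigma-\nu)(k_t)=v(t)+N^{-r}\chi(t)H(t).\tag{13}$$

*Step 3: $\nu$ is the law of an $N$-minorant for large $N$.* By Lemma 1, it suffices to show that $\nu(k_t)\le\sigma'(k_t)$ for all $t$ and $\sigma'$.

If $d(t)\ge2\eta$, then (13) is at least $N^{-r}H(t)\ge g_N(t)$, by Lemma 5. If $c\eta\le d(t)\le2\eta$, then (13) is at least $c'\eta^r\ge g_N(t)$, by (B) and $N\eta\to\infty$. If $t>1-c\eta$, then $\nu(k_t)=0$ by (A).

It remains to treat $t<-1+c\eta$. Let $\tilde k_t(x)=(t-x)_+^{r-1}/(r-1)!$. Since $k_t-(-1)^r\tilde k_t$ is a polynomial of degree $r-1$,

$$(\sigma'-\nu)(k_t)=(-1)^r(\sigma'-\nu)(\tilde k_t).$$

For even $r$ this is nonnegative, because $\nu(\tilde k_t)=0$ by (A). For odd $r$, put $s=-1+2c\eta$. Lemma 5 gives $\sigma'(\tilde k_s)=\sigma(\tilde k_s)+O(N^{-r})$, and so for large $N$,

$$\sigma'\big([-1,-1+c\eta]\big)\le\frac{(r-1)!\,\sigma'(\tilde k_s)}{(c\eta)^{r-1}}\le2^r\|w\|_\infty c\eta+o(\eta)\le\nu(\{-1\}).$$

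As $\tilde k_t$ is largest at $-1$ and vanishes beyond $-1+c\eta$, this implies $\sigma'(\tilde k_t)\le\nu(\tilde k_t)$, as required.

*Step 4: the limit.* Let $u_N(t)=N^r\big(\mathbb Ek_t(X)-\mathbb Ek_t(X_N^*)\big)$. The definition of $X_N^*$, identity (2) with $f=x^r$, and (13) give

$$\int_{-1}^1u_N\le N^r\int_{-1}^1(\sigma-\nu)(k_t)\,dt\le\int_{-1}^1\Gamma+4\epsilon+O(N^r\eta^{r+1}).$$

Hence $\limsup_N\int u_N\le\int\Gamma$. On the other hand, $u_N\ge N^rg_N\ge0$, so Lemma 5 and dominated convergence give $\int(\Gamma-u_N)_+\to0$. Therefore

$$\int|u_N-\Gamma|=\int(u_N-\Gamma)+2\int(\Gamma-u_N)_+\longrightarrow0.$$

By (2), for every $f\in C^r([-1,1])$,

$$N^r\big(\mathbb Ef(X)-\mathbb Ef(X_N^*)\big)=\int f^{(r)}u_N\longrightarrow\int f^{(r)}\Gamma=\mathcal E(f).\qquad∎$$
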